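\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\Trev}{T_{\mathrm{rev}}}
\newcommand{\mreq}{m_{\mathrm{req}}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Sharp Krylov Break Times\\ for Local Hamiltonians and Product States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Lanczos method replaces many-body dynamics by motion on a chain of $m$ sites. We determine when this replacement fails in the thermodynamic limit. The setting is any local Hamiltonian of bounded degree on $N$ sites, with a product state whose energy variance $\sigma^2$ is of order $N$. The results hold as $m,N\to\infty$, on every bounded time interval if the state has no perfect revival, and up to a fixed fraction of the first revival time otherwise. They are expressed through the \emph{echo time}
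\[
 T_m=\frac{\sqrt{2\pi}}{\sigma}\sum_{n<m}p_n(\langle H\rangle)^2,
\]
where $p_n$ are the Lanczos polynomials. At every sufficiently small fixed tolerance, the return amplitude breaks at time $T_m-O(1/\sigma)$. We compute the correction and the error profile, which is a train of chirped Gaussian echoes. The evolved state has a cutoff at $T_m/2$ with an error-function profile. The Lanczos dimension needed for a fixed time and tolerance is of order $N$, and agrees up to $O(\sqrt N)$ with the least degree of any polynomial approximation. Finally, we prove the transport law $t_\ast\simeq\sum_{j<m}1/b_j$ of Matsuura, Kawamura, Salfi, and Iso for $m=o(N)$. When $m$ is a small fixed fraction of $N$, this law acquires an explicit correction, and it fails if the third energy cumulant is extensive.
\end{abstract}

\section{Introduction}

Lanczos time evolution is most often applied to a local Hamiltonian $H$ and a simple initial state $|v_0\rangle$. The recursion produces a Jacobi matrix $J$ with diagonal entries $\alpha_j$ and hoppings $b_j$, and one keeps its leading $m\times m$ block $J_m$. The survival amplitude and its approximation are
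\[
 A(t)=\langle v_0|\e^{-\ii Ht}|v_0\rangle,\qquad A_m(t)=\langle0|\e^{-\ii J_mt}|0\rangle .
\]
We use the measure of validity introduced in~\cite{MKSI}.

\begin{definition}[Break time]
For $\epsilon>0$, let $t_\ast(m;\epsilon)=\inf\{t\ge0:|A(t)-A_m(t)|>\epsilon\}$.
\end{definition}

Matsuura, Kawamura, Salfi, and Iso~\cite{MKSI} used a Lieb--Robinson bound to show that $t_\ast\ge\tau_m[1-o(1)]$, where $\tau_m=\sum_{j<m}1/b_j$, for hoppings bounded above and below. They proposed $t_\ast\simeq\tau_m$ for spin systems and supported this with numerics on small systems. A light cone cannot settle the question, since it does not show that anything comes back. Moreover, reaching a time of order one takes of order $N$ Lanczos steps, and little is known about the coefficients of an interacting system at that depth.

We find the break time without first finding the coefficients. For a product state with extensive energy variance, we show that a wave packet stays narrow on the Jacobi chain, reaches the cut at time $T_m/2$, and returns at time $T_m$ with an amplitude of order one. This holds on all bounded time intervals unless the system revives perfectly, and always on some interval independent of $N$. No translation invariance, lattice geometry, or integrability is assumed. Theorem~\ref{thm:echo} treats the return amplitude, Theorem~\ref{thm:state} the state, and Theorem~\ref{thm:tau} the relation between $T_m$ and $\tau_m$.

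\paragraph{Relation to previous work.}
The picture of a packet hitting the end of the Lanczos chain goes back to Park and Light~\cite{PL} and was developed by Ruffinelli et al.~\cite{Ruff}. The a priori estimates of~\cite{HL} and the light cones of~\cite{MKSI,MA} bound errors or arrival amplitudes from above. The saturation statements of~\cite{MKSI} concern a fixed, asymptotically free half-line chain. That is a different limit, which we do not address. Narrow Krylov wave packets have been discussed at late times for smooth spectral densities~\cite{Chak}, and Gaussian Krylov statistics were derived for driving across a quantum phase transition~\cite{GdC}.

The scaling of many-body Lanczos coefficients with $m/N$ is due to Hollenberg, Witte, and Bessis~\cite{HW,WB}. They derived it order by order in $1/N$, using the Toda equations, and by a saddle-point argument. For Theorem~\ref{thm:tau} we add a uniform remainder bound at small $m/N$. The other two theorems do not use this expansion.

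Our main tool is a sine-kernel formula on a macroscopic energy window. Such formulas are known for explicit analytic weights and regular arrays of nodes~\cite{DKMVZ,BKMM}, whereas a many-body spectral measure has irregular atoms and unknown tails. Closest in spirit is the local approach of Eichinger, Luki\'c, and Simanek~\cite{ELS}, which treats a fixed measure on the scale of the node spacing. An echo requires the phase to be controlled over a growing number of nodes.

Section~\ref{sec:set} gives the assumptions and Section~\ref{sec:phase} the phase function on which everything rests. Sections~\ref{sec:echo}--\ref{sec:tau} contain the three theorems. Sections~\ref{sec:impl} and~\ref{sec:concl} discuss their use and scope. The longer proofs are in the appendices.

\section{Jacobi chain and echo time}\label{sec:set}

We consider a sequence of systems with $N\to\infty$ sites, each of finite dimension. Fix $k$ and $c_0>0$. Throughout the paper we assume the following.
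\begin{itemize}
\item $H=\sum_Xh_X$ with Hermitian terms and $\|h_X\|\le1$. Each term acts on at most $k$ sites, and each site belongs to at most $k$ terms.
\item $|v_0\rangle=\bigotimes_x|\phi_x\rangle$ is a product state, and its energy variance $\sigma^2=b_0^2$ is at least $c_0N$.
\end{itemize}
We subtract a constant from $H$ so that $\alpha_0=\langle H\rangle=0$. This does not change any error considered below. The cluster expansion of Wild and Alhambra~\cite[Sec.~IV]{WA} shows that, for $j\ge2$,
\begin{equation}\label{eq:cum}
 \bigl|\partial_z^j\log\langle v_0|\e^{zH}|v_0\rangle\bigr|_{z=0}\le j!\,C(k)^jN .
\end{equation}
In particular $\sigma^2\asymp N$, where $\asymp$ means equality up to constant factors.

Let $\psi(t)=\e^{-\ii Ht}|v_0\rangle$ and $\pi_x=|\phi_x\rangle\langle\phi_x|$. The density of changed sites and the first perfect revival time are
\[
 d_N(t)=\frac1N\sum_x\langle\psi(t)|1-\pi_x|\psi(t)\rangle,\qquad
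 \Trev=\inf\Bigl\{t>0:\liminf_{N\to\infty}d_N(t)=0\Bigr\}.
\]

\begin{lemma}[Decay of the survival amplitude]\label{lem:decay}
(a) $\Trev$ is at least a positive constant depending only on $k$ and $c_0$.
(b) If $\liminf_Nd_N(t)>0$ for every sufficiently large $t$, then $\Trev=\infty$.
(c) If $0<t_1<t_2<\Trev$, there is $c>0$ such that $|A(t)|\le\e^{-cN}$ on $[t_1,t_2]$ for large $N$.
\end{lemma}

The proof is in Appendix~\ref{app:decay}. By (b), a system that relaxes locally away from its initial state has $\Trev=\infty$.

Let $\mu$ and $\mu_m$ be the spectral measures of $(H,v_0)$ and $(J_m,|0\rangle)$. The orthonormal polynomials of $\mu$ obey
\[
 b_np_{n+1}(E)=(E-\alpha_n)p_n(E)-b_{n-1}p_{n-1}(E),\qquad p_0=1,\quad p_{-1}=0 .
\]
Put $K_m(E,E')=\sum_{n<m}p_n(E)p_n(E')$.

\begin{definition}[Echo time]
For $m$ at most the dimension of the cyclic subspace, let
\[
 T_m=\sqrt{2\pi}\,K_m(0,0)/\sigma .
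\]
Fix a horizon $T$ with $0<C_0T<\Trev$, where $C_0$ is the absolute constant chosen in Appendix~\ref{app:type}. A sequence $m=m(N)$ is \emph{admissible} if $m\to\infty$ and $T_m\le T$.
\end{definition}

If $\Trev=\infty$, the horizon is arbitrary. All estimates are for large $N$. Constants $c,C>0$ may depend on $T$ and on the sequence of systems, but not on $N$ or $m$.

The theorems are stated in the original units. Section~\ref{sec:phase} and the proofs use \emph{reduced units} unless stated otherwise: $H$ is divided by $\sigma$ and all times are multiplied by $\sigma$. The symbol $\sigma$ keeps its value and serves as the large parameter. By~\eqref{eq:cum}, the moments of $\mu$ then converge to those of $w_0(E)=\e^{-E^2/2}/\sqrt{2\pi}$. Since $\mu_m$ and $\mu$ share their moments up to degree $2m-1$, both converge weakly to $w_0\,\dd E$.

\section{Phase function of the truncated chain}\label{sec:phase}

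Let $\mathcal C(\zeta)=\log\int\e^{\zeta E}\dd\mu$. By~\eqref{eq:cum} there is $r=r(k,c_0)>0$ such that $\mathcal C$ is analytic for $|\zeta|\le4r\sigma$, and there
\begin{equation}\label{eq:C}
 |\mathcal C''-1|\le\tfrac1{10},\qquad|\mathcal C'''|\le C/\sigma,\qquad|\mathcal C''''|\le C/\sigma^2 .
\end{equation}
The short-time amplitude defines a smooth spectral density,
\[
 w(z)=\frac1{2\pi}\int_{-r\sigma}^{r\sigma}\e^{\ii zt}A(t)\,\dd t .
\]
It is entire and tends to $w_0$ locally uniformly in $\mathbb C$ (Lemma~\ref{lem:w}).

\begin{proposition}[Phase function]\label{prop:phase}
Let $m$ be admissible. There are $R\asymp\sqrt m$ and a function $\Theta$, analytic for $|z|<R$ and real on the real axis, with the following properties.
\begin{enumerate}
\item[(i)] $T_m\asymp\sqrt m$. With $\theta_m=\Theta(0)$ and $\kappa_m=\Theta''(0)$, we have $|\kappa_m|\le C$ and, locally uniformly in $\mathbb C$,
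\[
 \Theta(z)=\theta_m+T_mz+\tfrac12\kappa_mz^2+O(m^{-1/2}).
\]
\item[(ii)] $w>0$ on $(-R,R)$. The atoms of $\mu_m$ in this interval are the points where $\Theta\in2\pi\mathbb Z$, and their weights are $2\pi w/\Theta'$.
\item[(iii)] Uniformly for $|E|,|E'|\le R/2$,
\begin{equation}\label{eq:sine}
 \sqrt{w(E)w(E')}\,K_m(E,E')=\frac{\sin\frac12(\Theta(E)-\Theta(E'))}{\pi(E-E')}+O(1/R).
\end{equation}
\end{enumerate}
The number $\kappa_m$ does not depend on the horizon $T$.
\end{proposition}

The proof is in Appendix~\ref{app:phase}. We write $wp_m$ as the difference of an incoming and an outgoing wave, both entire, whose ratio is $\e^{\ii\Theta}$. The task is to show that the outgoing wave has no zero in a disc of radius $R$. Zeros above the real axis are excluded by positivity and Lemma~\ref{lem:decay}. Zeros below it are excluded by moment matching and the maximum principle. Then $\Theta$ maps the upper half-disc into the upper half-plane, and this bounds all its derivatives in terms of the first.

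We call $\kappa_m$ the chirp and write $s_m=\sqrt{1+\kappa_m^2}$.

\section{Echo formula for the return-amplitude error}\label{sec:echo}

\begin{theorem}[Echo and break time]\label{thm:echo}
Let $m$ be admissible. Then $T_m\asymp\sqrt{m/N}$ and $s_m\le C$. For each fixed $n\ge1$, uniformly for $0\le t\le\min\{(n+\frac12)T_m,2T\}$,
\begin{equation}\label{eq:echo}
 A_m(t)-A(t)=\sum_{j=1}^n\frac{\e^{\ii j\theta_m}}{\sqrt{1-\ii j\kappa_m}}
 \exp\left(-\frac{\sigma^2(t-jT_m)^2}{2(1-\ii j\kappa_m)}\right)+o(1).
\end{equation}
Fix $\epsilon>0$. If $\limsup\epsilon^2s_m<1$, as is the case for all sufficiently small $\epsilon$, then
\begin{equation}\label{eq:break}
 t_\ast(m;\epsilon)=T_m-\frac{s_m}{\sigma}\sqrt{\log\frac1{\epsilon^2s_m}}+o(1/\sigma).
\end{equation}
If $\liminf\epsilon^2s_m>1$ and $\Trev=\infty$, then $t_\ast(m;\epsilon)/T_m\to\infty$.
\end{theorem}

\begin{proof}
Take $g\in C_c^\infty(\mathbb R)$ with $0\le g\le1$ and $g=1$ on $[-\rho,\rho]$. Proposition~\ref{prop:phase}(ii) and Poisson summation in the variable $\Theta$ give
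\[
 \int g\,\e^{-\ii Et}\dd\mu_m=\sum_{j\in\mathbb Z}\int g\,w\,\e^{\ii(j\Theta(E)-Et)}\dd E .
\]
Let $j_0$ be an integer nearest to $t/T_m$. For $j\ne j_0$, part (i) gives $|j\Theta'-t|\ge c_n(1+|j|)T_m$ on the support of $g$, and the higher derivatives of the phase are $O(|j|)$. After two integrations by parts, these terms sum to $O(T_m^{-2})$. The remaining term equals
\[
 \e^{\ii j_0\theta_m}\int g\,w_0\,\e^{\ii j_0\kappa_mE^2/2-\ii E(t-j_0T_m)}\dd E+o(1).
\]
Both $\mu_m$ and $w_0\,\dd E$ have second moment one, so removing $g$ on both sides costs at most $2/\rho^2$. Let $N\to\infty$ and then $\rho\to\infty$. The Gaussian integral is the term $j=j_0$ of~\eqref{eq:echo}, and the other terms of that form are $o(1)$. The term $j=0$ is $\e^{-t^2/2}$, which equals $A(t)+o(1)$ by~\eqref{eq:C} and Lemma~\ref{lem:decay}(c). This proves~\eqref{eq:echo}.

The first echo has modulus $s_m^{-1/2}\exp[-(t-T_m)^2/2s_m^2]$. If $\limsup\epsilon^2s_m<1$, it crosses $\epsilon$ with slope bounded away from zero, which gives~\eqref{eq:break}. The $j$th echo has height $(1+j^2\kappa_m^2)^{-1/4}\le s_m^{-1/2}$. This gives the last claim, because $n$ and $T$ are then arbitrary.
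\end{proof}

\section{Cutoff for the evolved state}\label{sec:state}

In a simulation one usually needs the whole state. Let $\Pi_m$ be the projection onto the first $m$ Krylov vectors and let $\psi_m(t)=\e^{-\ii J_mt}|0\rangle$. The vector $\Pi_m\psi(t)$ is the best approximation to $\psi(t)$ of the form $U(H)|v_0\rangle$ with $\deg U<m$. Write $\Phi$ for the standard normal distribution function.

\begin{theorem}[Gaussian cutoff]\label{thm:state}
Let $m$ be admissible. Uniformly for $0\le t\le T$,
\begin{align}
 \|\psi(t)-\Pi_m\psi(t)\|^2&=\Phi\bigl(\sigma(2t-T_m)/s_m\bigr)+o(1),\label{eq:best}\\
 \|\psi(t)-\psi_m(t)\|^2&=2\,\Phi\bigl(\sigma(2t-T_m)/s_m\bigr)+o(1).\label{eq:lanc}
\end{align}
Fix $0<t<T/2$ and $0<\epsilon<1$. Then
\[
 \mreq(t)=\min\{m:T_m\ge2t\}
\]
exists and is $\asymp N$. The least $m$ with $\|\psi(t)-\psi_m(t)\|\le\epsilon$ and the least $m$ with $\|\psi(t)-\Pi_m\psi(t)\|\le\epsilon$ both equal $\mreq(t)+O(\sqrt N)$.
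\end{theorem}

The proof is in Appendix~\ref{app:state}. It uses~\eqref{eq:sine} to show that $\Pi_m$ acts, after removal of the chirp, as a sharp cutoff in time. The left side of~\eqref{eq:best} is the probability that the Krylov index is at least $m$. Thus~\eqref{eq:best} is also a central limit theorem for the distribution underlying spread complexity, written in the coordinate $T_m$.

\section{Comparison with the transport time}\label{sec:tau}

Let $\gamma=\langle H^3\rangle/\sigma^3=O(N^{-1/2})$ be the skewness of the energy.

\begin{theorem}[Range of the transport law]\label{thm:tau}
For admissible $m$ and large $N$, we have $T_m\ge\tau_m$. There is $c_1>0$ such that every sequence $m\to\infty$ with $m\le c_1N$ is admissible and satisfies
\begin{equation}\label{eq:ratio}
 T_m=[1+o(1)]\sum_{j<m}\frac{2}{\sqrt{4b_j^2-\alpha_j^2}},\qquad
 \frac{T_m}{\tau_m}=1+\frac{\gamma^2m}{24}+O\Bigl(\frac{m^2}{N^2}\Bigr)+o(1).
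\end{equation}
If $m\to\infty$ and $m=o(N)$, then $\kappa_m\to0$, and $t_\ast(m;\epsilon)\sim\tau_m\sim2\sqrt m/\sigma$ for every fixed $\epsilon\in(0,1)$.
\end{theorem}

The proof is in Appendix~\ref{app:tau}. The correction arises because the diagonal entries drift away from the mean energy, so that the packet moves more slowly than the maximal speed $2b_j$. If $|\langle H^3\rangle|\asymp N$ and $m/N$ tends to a small positive number, then $t_\ast/\tau_m$ stays bounded away from one at every small fixed tolerance.

For example, consider the XXZ ring of~\cite{MKSI}, with unit exchange, anisotropy $\Delta$, and transverse field $g_x\ne0$. The centered Hamiltonian maps $|0\cdots0\rangle$ to a zero-momentum magnon of squared norm $g_x^2N$ and mean energy $4(1-\Delta)$. Flipping one spin of the probe changes the second and third cumulants by $O(1)$. Hence $\gamma^2N\to16(1-\Delta)^2/g_x^2$. For $\Delta=0.2$ and $g_x=0.4$, the leading correction in~\eqref{eq:ratio} is $8m/3N$.

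\section{Implications for Krylov simulation}\label{sec:impl}

\subsection{A stopping rule}

The numbers $p_n(\alpha_0)$ obey a scalar three-term recursion, so $T_m$ is available during the Lanczos run at negligible cost. To reach time $t$, one continues until $T_m$ exceeds $t$ for the return amplitude, or $2t$ for the state. The margin is of order $1/\sigma$ and is given by~\eqref{eq:break} or~\eqref{eq:lanc}. By Theorem~\ref{thm:state}, no other polynomial in $H$ saves more than $O(\sqrt N)$ of the steps needed for the state.

The chirp can be read from $J_m$ as well. Let $\Delta_m(E)$ be the gap between the two consecutive eigenvalues of $J_m$ that enclose $E$. Proposition~\ref{prop:phase} and the mean value theorem give
\[
 T_m=\frac{2\pi}{\Delta_m(0)}+o(1/\sigma),\qquad
 \kappa_m=\frac{2\pi\sigma}{\Delta_m(\sigma)}-\frac{2\pi\sigma}{\Delta_m(0)}+o(1).
\]

\subsection{Scope}

Some restriction involving revivals is necessary. For $H=\sum_xX_x$, $|v_0\rangle=|0\cdots0\rangle$, and $N$ even, the truncation at $m=N+1$ is exact and never breaks, although $T_{N+1}\to\pi=\Trev$. We have not optimized $C_0$, and we do not claim the results on the whole interval up to $\Trev$. The theorems are asymptotic, at fixed tolerance and bounded time. They do not cover a fixed small system with $m\gg N$.

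\section{Conclusion}\label{sec:concl}

For local Hamiltonians and product states of extensive variance, within the horizon set by revivals, the Krylov truncation error is governed by two numbers. The echo time fixes when the approximation fails and the chirp fixes how sharply. The transport time is a lower bound for the echo time, and it is asymptotically exact at subextensive depth. It remains open how the chirp grows at late times, and how the error behaves at times that grow with $N$.

\appendix

\section{Proof of the decay lemma}\label{app:decay}

We use the original units.

\emph{Part (a).} Let $\mathcal N=\sum_x(1-\pi_x)$. Its nested commutators with $H$ of fixed order have norm $O(N)$, and $\mathcal N|v_0\rangle=0$. Hence $Nd_N(t)=t^2\langle H\mathcal NH\rangle+O(Nt^3)$. Since $\mathcal N\ge1-|v_0\rangle\langle v_0|$, we get $d_N(t)\ge c_0t^2-C(k)t^3$.

\emph{Part (c).} We use the resummation over causal paths of Chen and Lucas~\cite{CL} for many separated regions at once. Related bounds with volume-law tails appear in~\cite{MYLZ}.

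The functions $d_N$ are uniformly Lipschitz, so $d_N\ge d>0$ on $[t_1,t_2]$ for large $N$. Fix $t$ in this interval. At least $dN/2$ sites satisfy $\langle\pi_x(t)\rangle\le1-d/2$, where $\pi_x(t)$ is the Heisenberg operator. Call two sites adjacent if they share a term. Given $\ell$, choose among these sites a set $Z$ with mutual distances greater than $4\ell$ and $|Z|\ge c_\ell N$. Let $B_x$ be the ball of radius $\ell$ about $x$, and let $\partial_x$ be the set of terms meeting both $B_x$ and its complement. With $O=\prod_{x\in Z}\pi_x$, we have $|A(t)|^2\le\langle O(t)\rangle$. Expand
\[
 O(t)=\sum_n\sum_{X_1,\dots,X_n}\int_{0<s_1<\dots<s_n<t}\mathcal L_{X_n}\cdots\mathcal L_{X_1}O\;\dd^ns,
 \qquad\mathcal L_X=\ii[h_X,\cdot\,].
\]
Call the pairs $(X_j,s_j)$ the events of a history. For $Y\subset Z$, let $O_Y$ collect the histories that use a term of $\partial_x$ exactly for $x\in Y$. We claim that
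\begin{equation}\label{eq:OY}
 \|O_Y\|\le\eta_\ell^{|Y|},\qquad\eta_\ell=(C(k)t_2)^\ell/\ell!\,.
\end{equation}

In a nonvanishing history, each event meets $Z$ or overlaps an earlier event. For $x\in Y$, let $e_1^x$ be the earliest event in $\partial_x$. For $j<\ell$, let $e_{j+1}^x$ be the earliest event overlapping $e_j^x$. These events are supported at distances between $1$ and $2\ell$ from $x$, so they miss $Z$. Their times therefore decrease strictly, and the chains for different $x$ are disjoint.

Fix these marked events. A history has exactly these chains when it contains them, has no event in $\partial_x$ before $e_1^x$, has no event overlapping $e_j^x$ before $e_{j+1}^x$, and has no event in $\partial_x$ for $x\notin Y$. These conditions only forbid given terms during given time intervals. The unmarked events therefore sum to unitary conjugations between the marked times. Each marked commutator costs a factor $2$. Each chain has at most $C(k)^\ell$ choices of terms and time volume $t^\ell/\ell!$. This proves~\eqref{eq:OY}.

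Let $\pi_x^B(t)$ be $\pi_x$ evolved with the terms inside $B_x$ only. The case $Z=\{x\}$ of~\eqref{eq:OY} gives $\|\pi_x(t)-\pi_x^B(t)\|\le\eta_\ell$, for any site $x$. By inclusion--exclusion, $O_Y$ is a linear combination of evolutions in which all $B_x$ with $x\in Z\setminus Y$ are decoupled. Thus $O_Y=\widetilde O_Y\otimes\bigotimes_{x\in Z\setminus Y}\pi_x^B(t)$, with $\|\widetilde O_Y\|=\|O_Y\|$. In the product state,
\[
 |A(t)|^2\le\sum_{Y\subset Z}\eta_\ell^{|Y|}(1-d/2+\eta_\ell)^{|Z|-|Y|}=(1-d/2+2\eta_\ell)^{|Z|}.
\]
Choose $\ell$ with $\eta_\ell\le d/8$.

\emph{Part (b).} On $B_x$, the reduced states of $\psi(t)$ and $v_0$ differ in trace norm by at most $2(\sum_{y\in B_x}\langle1-\pi_y(t)\rangle)^{1/2}$. Approximating $\pi_x(t_0)$ by $\pi_x^B(t_0)$, with $t_2=t_0$ in $\eta_\ell$, and averaging over $x$ gives
\[
 d_N(t+t_0)\le d_N(t_0)+2\eta_\ell+C_\ell\,d_N(t)^{1/2}.
\]
So if $d_N(t_0)\to0$ along a subsequence, then $d_N(jt_0)\to0$ along it for every $j\ge1$. \qed

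\section{Construction of the phase function}\label{app:phase}

Write $z=x+\ii y$ and $f^*(z)=\overline{f(\bar z)}$. Set
\[
 G(z)=\int\frac{\dd\mu(E)}{z-E},\qquad G_+(z)=-\ii\int_0^{r\sigma}\e^{\ii zt}A(t)\,\dd t .
\]
The function $G_+$ is entire and $G_+^*-G_+=2\pi\ii w$. For $y>0$ it equals $\int w(E)(z-E)^{-1}\dd E$. By~\eqref{eq:C}, for real $\beta,t$ with $|\beta+\ii t|\le4r\sigma$,
\begin{equation}\label{eq:vert}
 \Re\mathcal C(\beta+\ii t)\le\mathcal C(\beta)-0.45\,t^2 .
\end{equation}
Dominated convergence gives $G_+(0)\to-\ii\sqrt{\pi/2}$ and $G_+'(0)\to1$.

\subsection{The smooth density}

Fix a sufficiently small $\delta\in(0,r/2)$. For $|z|\le\delta\sigma$, let $\zeta_z$ solve $\mathcal C'(\zeta_z)=z$ and put $I(z)=z\zeta_z-\mathcal C(\zeta_z)$. By~\eqref{eq:C}, $|\zeta_z|\le\frac{10}9|z|$ and $|I''-1|\le\frac19$. Also $I(0)=I'(0)=0$.

\begin{lemma}\label{lem:w}
For $|z|\le\delta\sigma$,
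\[
 w(z)=\frac{\e^{-I(z)}}{\sqrt{2\pi\mathcal C''(\zeta_z)}}\,[1+O(\sigma^{-2})],\qquad|w(z)|\ge c\,\e^{-I(x)} .
\]
If also $y>0$, then $|G(z)-G_+(z)|\le(1+1/y)\,\e^{-I(x)-r\sigma y}$.
\end{lemma}

\begin{proof}
We have $2\pi\ii w(z)=\int_{-\ii r\sigma}^{\ii r\sigma}\e^{\mathcal C(\xi)-\xi z}\dd\xi$. Translate the segment by $\zeta_z$. On the two connecting segments the integrand is at most $\e^{-0.45r^2\sigma^2+C\delta\sigma^2}$, which is negligible against $|\e^{-I}|\ge\e^{-\delta^2\sigma^2}$. At $\xi=\zeta_z+\ii s$ the exponent is
\[
 -I(z)-\mathcal C''(\zeta_z)s^2/2-\ii\,\mathcal C'''(\zeta_z)s^3/6+O(s^4/\sigma^2),
\]
and the last two terms together have modulus at most $s^2/10$. Laplace's method gives the formula, because the cubic term is odd. Since $\Re I''>0$, we have $\Re I(z)\le I(x)$, which gives the lower bound.

For $\zeta=\zeta_x-\ii r\sigma$, integrate $(z-E)^{-1}=\int_0^\zeta\e^{-\xi(z-E)}\dd\xi+\e^{-\zeta(z-E)}/(z-E)$ against $\mu$. This gives
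\[
 G(z)-G_+(z)=\int_{-\ii r\sigma}^{\zeta}\e^{\mathcal C(\xi)-\xi z}\dd\xi+\int\frac{\e^{-\zeta(z-E)}}{z-E}\dd\mu .
\]
The second term is at most $\e^{-I(x)-r\sigma y}/y$. For $\beta$ between $0$ and $\zeta_x$ we have $\mathcal C(\beta)\le\beta x$. By~\eqref{eq:vert}, the first term is then at most $|\zeta_x|\e^{-0.45r^2\sigma^2-r\sigma y}\le\e^{-I(x)-r\sigma y}$.
\end{proof}

In particular, $0<w(E)\le C\e^{-E^2/3}$ on $\mathcal I=[-\delta\sigma,\delta\sigma]$, and $w(0)=(2\pi)^{-1/2}+O(\sigma^{-2})$. By~\eqref{eq:vert}, $|w|\le C$ on $\mathbb R$.

\subsection{Growth of the polynomials}\label{app:type}

There is an absolute constant $g_0\ge1$ such that, for $\eta>0$,
\begin{equation}\label{eq:g0}
 \int_0^{2/\eta}|A(t)|\,\dd t\le2\quad\Longrightarrow\quad|G(\ii\eta)|\le g_0 .
\end{equation}
To see this, split $G(\ii\eta)=-\ii\int_0^\infty\e^{-\eta t}A\,\dd t$ by a fixed smooth cutoff in $\eta t$ between $1$ and $2$. The early part is at most $2$. The late part is $\eta^{-1}\int f(E/\eta)\dd\mu$ for a fixed Schwartz function $f$. It is bounded because the Fej\'er kernel gives $\mu([E,E+\eta])\le C\eta\int_0^{1/\eta}|A|\,\dd t$ with an absolute constant.

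Put $C_0=606g_0^2$ and $L=101g_0^2\sigma T$. Then $L\asymp\sigma$ and $6L=C_0\sigma T$. By Lemma~\ref{lem:decay}(c), we can fix a constant $a\ge1$ so large that
\begin{equation}\label{eq:a}
 a\delta\sigma\ge16L,\qquad|A(t)|\le\e^{-4L^2/a}\quad\text{for }r\sigma\le|t|\le6L .
\end{equation}
Together with~\eqref{eq:vert}, this gives $\int_0^{6L}|A|\,\dd t\le2$.

Let $q_n(z)=\int\frac{p_n(z)-p_n(E)}{z-E}\dd\mu(E)$. Put $M_0=1$ and, for $1\le n\le m$,
\[
 \mathcal B_n=\begin{pmatrix}b_{n-1}p_n&b_{n-1}q_n\\p_{n-1}&q_{n-1}\end{pmatrix},\qquad M_n(z)=\mathcal B_n(0)^{-1}\mathcal B_n(z).
\]
The recurrence defines the first row even if the chain terminates at $n$. It gives $\det\mathcal B_n=-1$, $(p_n(z),q_n(z))=(p_n(0),q_n(0))M_n(z)$, and
\begin{equation}\label{eq:M}
 M_{n+1}(z)=\left[1+z\begin{pmatrix}-q_n(0)\\p_n(0)\end{pmatrix}\bigl(p_n(0),q_n(0)\bigr)\right]M_n(z).
\end{equation}

\begin{lemma}\label{lem:type}
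For admissible $m$, we have $m\le C\sigma^2$ and $\|M_m(z)\|\le\e^{L|z|}$. Every polynomial $U$ of degree less than $m$ satisfies $|U(z)|\le\sqrt L\,\e^{L|z|}\|U\|_{L^2(\mu)}$.
\end{lemma}

\begin{proof}
We follow the argument of Jitomirskaya and Last~\cite{JL}. Let $p,q$ be the vectors $(p_n(0))_{n<m}$ and $(q_n(0))_{n<m}$. Admissibility gives $\|p\|^2\le\sigma T$. Take $\eta=1/(16g_0\sigma T)$, so that~\eqref{eq:g0} applies. The numbers $f_n=(p_nG-q_n)(\ii\eta)$ are the coefficients of $(\ii\eta-E)^{-1}$ in $L^2(\mu)$, so $\|f\|^2\le g_0/\eta$. By~\eqref{eq:M},
\[
 f_n=p_n(0)G(\ii\eta)-q_n(0)+\ii\eta\sum_{j<n}\bigl(q_n(0)p_j(0)-p_n(0)q_j(0)\bigr)f_j .
\]
Hence
\[
 \|q\|\le g_0\|p\|+(1+2\eta\|p\|\|q\|)\sqrt{g_0/\eta}\le5g_0\sqrt{\sigma T}+\tfrac12\|q\|,
\]
and $\|p\|^2+\|q\|^2\le L$. Now~\eqref{eq:M} gives $\|M_n(z)\|\le\e^{L|z|}$ for all $n\le m$. Thus $\sum_{n<m}|p_n(z)|^2\le L\e^{2L|z|}$, which bounds $U$. Finally, $1/b_n=|p_{n+1}q_n-p_nq_{n+1}|$ gives $\tau_{m-1}\le L$, while $b_n\le\|H\|\le C\sigma$.
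\end{proof}

\subsection{Replacing the measure by its smooth density}

Let $\Lambda[\Psi]=\int\Psi\,\dd\mu-\int\Psi w\,\dd E$ and $\varepsilon_N=\e^{-2L^2/a}$.

\begin{lemma}\label{lem:band}
Let $f$ be entire with $|f(z)|\le\e^{2L|z|}$, and let $|z_0|\le L/(10a)$. Put
\[
 \chi(z)=\e^{-a(z-z_0)(z-\bar z_0)},\qquad\Psi=f\chi,\qquad D(z)=\Lambda\left[\frac{\Psi(z)-\Psi(\cdot)}{z-\cdot}\right].
\]
Then $|\Lambda[\Psi]|$, $\int_{\mathbb R\setminus\mathcal I}|\Psi w|\,\dd E$, and $\sup_{|z|\le L/(10a)}|D'(z)|$ are all at most $\varepsilon_N$.
\end{lemma}

\begin{proof}
Write $\Psi(E)=\int\widehat\Psi(t)\e^{-\ii Et}\dd t$. Shifting the contour in the inversion formula by $(|t|-2L)_+/2a$ gives
\[
 |\widehat\Psi(t)|\le C\exp\bigl(1.2L^2/a-(|t|-2L)_+^2/4a\bigr).
\]
Let $A_>(s)=A(s)\mathbf 1_{|s|>r\sigma}$. By Plancherel's theorem,
\[
 \Lambda[\Psi]=\int\widehat\Psi A_>\,\dd t,\qquad
 D(z)=-\ii\int\widehat\Psi(t)\int_0^t\e^{-\ii z(t-s)}A_>(s)\,\dd s\,\dd t .
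\]
For $|t|\le6L$ use~\eqref{eq:a}. For $|t|>6L$ use $|A|\le1$ and $(|t|-2L)^2/4\ge4L^2+(|t|-6L)L$. Since $|\e^{-\ii z(t-s)}|\le\e^{|t|L/(10a)}$, both $|\Lambda[\Psi]|$ and $|D'|$ are at most $CL^3\e^{-2.2L^2/a}$. Outside $\mathcal I$ we have $|\Psi|\le\e^{2L|E|-aE^2/4}\le\e^{-aE^2/8}$, whose integral there is $O(\e^{-32L^2/a})$.
\end{proof}

\subsection{Absence of zeros}

Set $R=c_2\sqrt m$, with $c_2$ so small that $2R\le L/(10a)$, $5R\le r\sigma$, and $200R^2\le m$. This is possible because $m\le C\sigma^2$.

For a real unit row vector $\mathbf e$, put $(P,Q)=\mathbf eM_m$. This is a nonzero real combination of the rows of $\mathcal B_m$. Hence $P$ has degree at most $m$ and is orthogonal to polynomials of degree at most $m-2$. Moreover $Q/P=\int(z-E)^{-1}\dd\nu$, where $\nu$ is the spectral measure of $J_{m-1}$, or of $J_m$ with its last diagonal entry changed. The zeros of $P$ are the atoms of $\nu$, and $\nu$ has the same moments as $\mu$ up to degree $2m-3$. Since $\det M_m=1$, the polynomials $P$ and $Q$ have no common zero.

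\begin{lemma}\label{lem:zero}
For every $\mathbf e$, the function $F=PG_+-Q$ has no zero in $|z|<R$. In the upper half of this disc, $|F/F^*|<1$. If also $y\ge1$, then $|F/F^*|\le C\e^{-4Ry}$.
\end{lemma}

\begin{proof}
\emph{The real axis.} Here $\Im F=-\pi wP$, so $F=0$ would force $P=Q=0$.

\emph{The upper half-disc.} Fix $z_0$ in it and apply Lemma~\ref{lem:band} with $f=P^2$. Note that $\chi(z_0)=1$ and $0<\chi\le1$ on $\mathbb R$. By orthogonality, $P(PG-Q)$ differs from $\int P^2(z-E)^{-1}\dd\mu$ by a real constant. Since $G-G_+=\Lambda[(z-\cdot)^{-1}]$, we obtain
\[
 (PF)(z_0)=\text{const}+\int\frac{P^2(1-\chi)}{z_0-E}\dd\mu+\int\frac{P^2\chi w}{z_0-E}\dd E-D(z_0).
\]
The function $D$ is real on $\mathbb R$, so $|\Im D(z_0)|\le\varepsilon_N\Im z_0$. As $w>0$ on $\mathcal I$,
\begin{equation}\label{eq:pos}
 -\frac{\Im(PF)(z_0)}{\Im z_0}\ge\int_{-1}^1\frac{P^2\chi w}{|z_0-E|^2}\dd E-2\varepsilon_N
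 \ge\frac{c\,\e^{-L^2/(50a)}}{L^2}\int_{-1}^1P^2\dd E-2\varepsilon_N .
\end{equation}
Because $\|M_m^{-1}\|=\|M_m\|$, we have $|P|+|Q|\ge\e^{-L|z|}$. With $|Q/P|\le1/y$, this gives $|P(\ii/2)|\ge\e^{-L/2}/3$. In the upper half of the unit disc, harmonic measure at $\ii/2$ has a bounded density on $[-1,1]$, of mass $\omega_0>0$. Subharmonicity and Jensen's inequality give
\[
 \log|P(\ii/2)|\le L+\frac{\omega_0}2\log\Bigl(C\int_{-1}^1P^2\dd E\Bigr).
\]
So $\int_{-1}^1P^2\dd E\ge\e^{-CL}$. The right side of~\eqref{eq:pos} is then positive, and $F(z_0)\ne0$.

\emph{The lower half-disc.} We must show that $F^*\ne0$ in the upper half-disc. Put
\[
 h=\frac{G_+-Q/P}{2\pi\ii w},\qquad\text{so that}\qquad F=2\pi\ii wPh,\quad F^*=2\pi\ii wP(1+h).
\]
Let $|z|\le2R$, $y>0$, and $\zeta=\zeta_x-4\ii R$. Let $U$ be the Taylor polynomial of $\e^{\zeta E/2}$ of degree $m-2$. On the circle $|\xi|=9R$, the function $\e^{\xi E}$ has $L^2(\mu)$ norm at most $\e^{90R^2}$, and $|\e^{\xi z}|\le\e^{18R^2}$. Since $|\zeta/2|\le3R$, Cauchy's estimate shows that $U$ approximates $\e^{\zeta E/2}$ with relative error $O(3^{-m}\e^{90R^2})=o(1)$, both in $L^2(\mu)$ and at $E=z$. The measures $\mu$ and $\nu$ agree on the polynomials $|U|^2$ and $(1-U(E)^2/U(z)^2)/(z-E)$. Therefore
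\[
 \Bigl|G(z)-\frac{Q(z)}{P(z)}\Bigr|\le\frac{2\|U\|^2_{L^2(\mu)}}{y\,|U(z)|^2}\le\frac Cy\,\e^{-I(x)-4Ry}.
\]
With Lemma~\ref{lem:w}, this gives
\begin{equation}\label{eq:h}
 |h(z)|\le C(1+1/y)\,\e^{-4Ry}.
\end{equation}

Consider the harmonic function $u=\Re h+\frac12$. By~\eqref{eq:h}, $u\ge\frac14$ for $y\ge1$, and $u\ge-C'/y$ for $0<y\le1$. On the real axis $h+\frac12$ is purely imaginary, except at the atoms $E_j$ of $\nu$. There its polar part is a positive multiple of $\ii/(z-E_j)$. Thus $\liminf u\ge0$ at every real point. The minimum principle on the rectangle $|x|<3R/2$, $0<y<1$ gives
\[
 u-\frac y4+(C'+1)\sum_\pm\frac{y}{(x\pm3R/2)^2+y^2}\ge0 .
\]
For $|x|\le R$ the sum is at most $8y/R^2$, so $u>0$. Hence $|h|<|1+h|$ in the upper half-disc of radius $R$. The last claim follows from~\eqref{eq:h}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:phase}}

Multiply $M_m$ on the left by a rotation so that its first row is proportional to that of $\mathcal B_m$. Call the resulting rows $(P_j,Q_j)$ and put $F_j=P_jG_+-Q_j$. By Lemma~\ref{lem:zero}, $F_1/F_1^*=\e^{\ii\Theta}$, where $\Theta$ is analytic in the disc, real on its diameter, and $\Im\Theta>0$ for $y>0$. This ratio does not involve $T$. We have
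\[
 \int\frac{\dd\mu_m}{z-E}=\frac{Q_1}{P_1}=G_+-2\pi\ii w\,\frac{\e^{\ii\Theta}}{1-\e^{\ii\Theta}} .
\]
Comparing poles and residues proves (ii).

For $\rho<R$ and $j\ge1$, we have $\rho^j\Theta^{(j)}(0)/j!=\frac2\pi\int_0^\pi\Im\Theta(\rho\e^{\ii\varphi})\sin j\varphi\,\dd\varphi$. Since $|\sin j\varphi|\le j\sin\varphi$, this gives Rogosinski's inequality~\cite{Rog},
\begin{equation}\label{eq:rog}
 |\Theta^{(j)}(0)|/j!\le j\,\Theta'(0)R^{1-j}.
\end{equation}
Thus $|\Theta'(z)/\Theta'(0)-1|\le\frac12$ for $|z|\le R/20$. As $\mu_m$ has only $m$ atoms, (ii) gives $\Theta'(0)R\le Cm$. Lemma~\ref{lem:zero} gives $\Im\Theta(\ii R/20)\ge R^2/5-C$, and so $\Theta'(0)\ge R$. Hence $\Theta'(0)\asymp\sqrt m$.

Next let $\omega=F_2/F_1$. Since $\det M_m=1$, we have $F_2F_1^*-F_1F_2^*=-2\pi\ii w$. On the real axis, therefore,
\[
 \omega=\xi-\ii\upsilon\quad\text{with }\xi\text{ real and }\upsilon=\pi w/|F_1|^2 .
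\]
By Lemma~\ref{lem:zero}, no nontrivial real combination of $F_1$ and $F_2$ vanishes in the disc. So $\omega$ maps the whole disc into the lower half-plane. The Schwarz--Pick lemma gives
\begin{equation}\label{eq:pick}
 |\omega'(E)|\le C\upsilon(E)/R\qquad(|E|\le R/2).
\end{equation}
Put $\vartheta=\Theta/2$. From $P_j=-\Im F_j/(\pi w)$ we obtain, up to a common sign,
\begin{equation}\label{eq:P}
 P_1=\frac{\sin\vartheta}{\sqrt{\pi w\upsilon}},\qquad P_2=\frac{\xi\sin\vartheta-\upsilon\cos\vartheta}{\sqrt{\pi w\upsilon}} .
\end{equation}
The Christoffel--Darboux formula reads $(E-E')K_m(E,E')=P_2(E)P_1(E')-P_1(E)P_2(E')$. By~\eqref{eq:pick}, both $\upsilon(E)/\upsilon(E')-1$ and $(\xi(E)-\xi(E'))/\upsilon(E)$ are $O(|E-E'|/R)$. Inserting~\eqref{eq:P} proves (iii).

At $E=E'=0$, (iii) gives $\Theta'(0)=2\pi w(0)K_m(0,0)+O(1/R)=T_m+O(m^{-1/2})$. Now (i) follows from~\eqref{eq:rog}. \qed

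\section{Proof of the cutoff theorem}\label{app:state}

Let $\chi_R(E)=\sqrt{a/\pi}\int_{-R}^R\e^{-a(E-x)^2}\dd x$. Then $0<\chi_R\le1$, and $\chi_R\to1$ uniformly on $[-R/2,R/2]$. Integrating Lemma~\ref{lem:band} over real $z_0$ gives, for entire $f$ with $|f(z)|\le L\e^{2L|z|}$,
\begin{equation}\label{eq:flat}
 \int f\chi_R\,\dd\mu=\int_{\mathcal I}f\chi_Rw\,\dd E+O(LR\varepsilon_N).
\end{equation}

\subsection{The error profiles}

Identify the cyclic subspace with $L^2(\mu)$, so that $\psi(t)=\e^{-\ii Et}$. Let $0\le t\le\sigma T$. Fix $g\in C_c^\infty(\mathbb R)$ with $0\le g\le1$, and put $\eta_g^2=\int(1-g)^2w_0\,\dd E$.

Let $\deg U<m$ and $\|U\|\le1$. By Lemma~\ref{lem:type}, \eqref{eq:flat} applies to $UU^*$ and to $U\e^{\ii zt}$. Since $\|1-\chi_R\|\to0$, this gives
\[
 \int_{\mathcal I}|U|^2\chi_Rw\,\dd E\le1+o(1),\qquad\int U\e^{\ii Et}\dd\mu=\int_{\mathcal I}U\e^{\ii Et}\chi_Rw\,\dd E+o(1).
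\]
Also $\int_{\mathcal I}(\chi_R-g)^2\chi_R^{-1}w\,\dd E\to\eta_g^2$. By Cauchy--Schwarz, replacing $\chi_R$ by $g$ in the second formula costs at most $\eta_g+o(1)$, uniformly in $U$ and $t$. By duality,
\begin{equation}\label{eq:W}
 \|\Pi_m\psi(t)-W\|\le\eta_g+o(1),\qquad W(E)=\int K_m(E,E')\,\e^{-\ii E't}g(E')w(E')\,\dd E' .
\end{equation}

Put $f=g\sqrt w$, $Y=\sqrt w\,W\e^{\ii Et}$, and $\varphi=(\Theta-\theta_m-T_mE)/2$. The reproducing property gives $\|W\|^2=\int fY\dd E$. Let $\mathsf H_c$ be the principal-value operator with kernel $\e^{\ii c(E-E')}/[2\pi\ii(E-E')]$. It multiplies the Fourier mode $\e^{-\ii Es}$ by $\frac12\operatorname{sgn}(s+c)$. By~\eqref{eq:sine}, uniformly on the support of $g$,
\[
 Y=\e^{\ii\varphi}\mathsf H_{t+T_m/2}[\e^{-\ii\varphi}f]-\e^{-\ii\varphi}\mathsf H_{t-T_m/2}[\e^{\ii\varphi}f]+o(1).
\]
The functions $\e^{\pm\ii\varphi}f$ are bounded in $C_c^\infty$, and $t+T_m/2\to\infty$. The first term is therefore $f/2+o(1)$, and
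\begin{equation}\label{eq:Y}
 Y=\e^{-\ii\varphi}\,\mathsf P[\e^{\ii\varphi}f]+o(1),
\end{equation}
where $\mathsf P$ projects onto the modes with $s<T_m/2-t$. Thus $\|W\|^2=\|\mathsf P[\e^{\ii\varphi}f]\|^2_{L^2(\dd E)}+o(1)$.

In $L^2(\dd E)$, the function $\e^{\ii\varphi}f$ is within $\eta_g+o(1)$ of $(2\pi)^{-1/4}\e^{-(1-\ii\kappa_m)E^2/4}$. The squared modulus of the unitary Fourier transform of the latter is a centered normal density of variance $s_m^2/4$. Hence
\[
 \|W\|^2=\Phi\bigl((T_m-2t)/s_m\bigr)+O(\eta_g)+o(1).
\]
Since $\eta_g$ can be made arbitrarily small, \eqref{eq:best} follows from~\eqref{eq:W}.

The polynomial $\psi_m(t)$ interpolates $\e^{-\ii Et}$ at the atoms of $\mu_m$, and Gauss quadrature is exact in degree $2m-2$. Therefore
\[
 \langle\psi_m(t),W\rangle=\int W\e^{\ii Et}\dd\mu_m=\int gYw^{-1/2}\dd\mu_m+O(\eta_g)+o(1),
\]
where we used Cauchy--Schwarz in $L^2(\mu_m)$. The main term of~\eqref{eq:Y} is uniformly bounded and Lipschitz on the support of $g$. By weak convergence, the last integral is $\int fY\dd E+o(1)=\|W\|^2+o(1)$. Letting $\eta_g\to0$ gives $\langle\psi_m(t),\psi(t)\rangle=\|\Pi_m\psi(t)\|^2+o(1)$. Both vectors have norm one, so~\eqref{eq:lanc} follows.

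\subsection{The required dimension}

\begin{lemma}\label{lem:inc}
Let $m'\le m$ be admissible. Then $b_{m-1}>0$ and
\[
 T_{m+1}-T_m\le Cm^{-1/2},\qquad T_m\ge\tau_m,\qquad T_m-T_{m'}\ge\tau_m-\tau_{m'}-o(1).
\]
The largest $\bar m$ with $T_{\bar m}\le\sigma T$ is admissible, with $T_{\bar m}=\sigma T-o(1)$ and $\bar m\asymp N$.
\end{lemma}

\begin{proof}
The vector $(P_1(0),Q_1(0))$ has norm one and $G_+(0)\to-\ii\sqrt{\pi/2}$, so $|F_1(0)|\asymp1$. By~\eqref{eq:pick}, $\upsilon\asymp1$ on $[-R/2,R/2]$. Then~\eqref{eq:flat} and~\eqref{eq:P} give
\[
 \|P_1\|^2\ge c\int_{-R/20}^{R/20}\sin^2\vartheta\,\dd E-o(1)\ge cR .
\]
So the chain does not terminate, and $p_m(0)^2+q_m(0)^2=\|P_1\|^{-2}\le C/R$. This proves the first inequality.

Let $u_n=p_n(0)G_+(0)-q_n(0)$, so that $u_m\to0$ and $\Im u_n=-\pi w(0)p_n(0)$. The expression $F_1F_2'-F_2F_1'$ is invariant under rotations. Evaluating it at $0$ with~\eqref{eq:M} gives
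\[
 \sum_{n<m}u_n^2+G_+'(0)=F_1(0)^2\omega'(0)=O(1/R).
\]
Using $|u|^2=\Re u^2+2(\Im u)^2$, we find
\[
 \frac1{\pi w(0)}\sum_{n<m}|u_n|^2=T_m-\sqrt{2/\pi}+o(1).
\]
The Wronskian identity $|\Im(u_{n+1}\bar u_n)|=\pi w(0)/b_n$ gives $1/b_n\le(|u_n|^2+|u_{n+1}|^2)/(2\pi w(0))$. Summing over $n$ proves the other two inequalities.

By convergence of moments, $T_n$ exists and stays bounded for each fixed $n$. Hence $\bar m\to\infty$. The first inequality gives $T_{\bar m}=\sigma T-o(1)$, and $T_{\bar m}\asymp\sqrt{\bar m}$ gives $\bar m\asymp N$.
\end{proof}

Now fix a time $t\in(0,T/2)$ in the original units. By the lemma, $\mreq$ exists and $T_{\mreq}=2\sigma t+o(1)$, so $\mreq\asymp N$. For fixed $K$, the sequences $m_\pm=\mreq\pm\lceil K\sqrt N\rceil$ are admissible by the first inequality. Since $b_n\le C\sigma$, the third gives $\pm(T_{m_\pm}-2\sigma t)\ge cK-o(1)$. For large $K$, the Lanczos error at $m_+$ is below $\epsilon$ by~\eqref{eq:lanc}, and the best error at $m_-$ is above $\epsilon$ by~\eqref{eq:best}. The best error is nonincreasing in $m$ and never exceeds the Lanczos error. Both minimal dimensions therefore lie between $m_-$ and $m_+$. \qed

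\section{Proof of the comparison theorem}\label{app:tau}

The inequality $T_m\ge\tau_m$ and the admissibility claim are contained in Lemma~\ref{lem:inc}. For the rest we need the leading terms of the expansion in~\cite{HW,WB} with uniform remainders.

\begin{lemma}\label{lem:toda}
In the original units, uniformly for $1\le n\le cN$,
\[
 b_{n-1}^2=n\sigma^2+O(n^2),\quad\alpha_n=n\gamma\sigma+O(n^2/N),\quad b_n^2-b_{n-1}^2=O(N),\quad\alpha_n-\alpha_{n-1}=O(1).
\]
\end{lemma}

\begin{proof}
Let $\mathcal F(z)=\log\langle\e^{zH}\rangle$. By~\eqref{eq:cum} there is a fixed $\rho\le1$ such that $|\mathcal F''|\asymp N$ and $|\mathcal F'''|\le CN$ for $|z|\le\rho$. For real $z$, let $y_n(z)$ and $\alpha_n(z)$ be the coefficients $b_{n-1}^2$ and $\alpha_n$ of the tilted measure $\e^{zE}\dd\mu$. Put $y_0=0$ and $g_n=y_n'/y_n$. The Toda equations are $\alpha_n'=y_{n+1}-y_n$ and $g_n=\alpha_n-\alpha_{n-1}$, with $\alpha_0=\mathcal F'$. As in~\cite{WB}, they give
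\begin{equation}\label{eq:toda}
 y_n=n\mathcal F''+\sum_{j=1}^{n-1}(n-j)g_j' .
\end{equation}

We estimate this recursion on shrinking discs, as in the abstract Cauchy--Kovalevskaya theorem~\cite{Nish}. Let $B=1+4\sup|\mathcal F'''/\mathcal F''|$ and $\rho_n=\rho-K\sqrt{n/N}$, with $K\ge1$ large. We claim that, while $\rho_n\ge\rho/2$, the function $y_n$ is analytic and nonzero for $|z|<\rho_n$, and
\[
 |g_n(z)|\le B(\rho_n-|z|)^{-1/2}.
\]
Assume this for all $j<n$. Put $d=\rho_n-|z|\le1$ and $\lambda=K/(2\sqrt{nN})$, so that $\rho_j-|z|\ge d+(n-j)\lambda$. Cauchy's estimate and~\eqref{eq:toda} give
\begin{align*}
 |y_n-n\mathcal F''|&\le CB\sum_{l=1}^nl\,(l\lambda)^{-3/2}\le CBK^{-3/2}nN,\\
 |y_n'-n\mathcal F'''|&\le CB\sum_{l\ge1}l\,(d+l\lambda)^{-5/2}\le CBK^{-2}nNd^{-1/2}.
\end{align*}
For a large constant $K$, we get $|y_n|\ge n|\mathcal F''|/2$ and $|g_n|\le B/2+CBK^{-2}d^{-1/2}\le Bd^{-1/2}$. This closes the induction.

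It follows that $g_n$, $g_n'$, and $g_n''$ are uniformly bounded at $z=0$. There~\eqref{eq:toda} gives $y_n=n\sigma^2+O(n^2)$, $y_n'=n\gamma\sigma^3+O(n^2)$, and $y_{n+1}-y_n=O(N)$. So $g_n(0)=\gamma\sigma+O(n/N)$, and summation gives $\alpha_n$.
\end{proof}

Return to reduced units and let $m\le c_1N$, with $c_1$ small. It suffices to argue along subsequences on which $m/N\to s$ and $\gamma\sqrt m\to\bar\gamma=O(\sqrt s)$. By Lemma~\ref{lem:toda} and the Arzel\`a--Ascoli theorem, we may also assume that, uniformly for $x\in[0,1]$,
\[
 \frac{b^2_{\lfloor xm\rfloor}}m\to\mathsf b(x)^2=x[1+O(sx)],\qquad
 \frac{\alpha_{\lfloor xm\rfloor}}{\sqrt m}\to\mathsf a(x)=\bar\gamma x+O(s^{3/2}x^2),
\]
with continuous limits. For small $c_1$ we have $|\mathsf a|\le\mathsf b\asymp\sqrt x$.

Expanding traces in closed paths gives the known limit~\cite{KVA}
\[
 \frac1m\operatorname{tr}\Bigl(\frac{J_m}{\sqrt m}\Bigr)^j\to\int_0^1\frac1\pi\int_0^\pi(\mathsf a+2\mathsf b\cos\varphi)^j\,\dd\varphi\,\dd x .
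\]
So the eigenvalue distribution of $J_m/\sqrt m$ converges to the average over $x$ of the arcsine laws on $[\mathsf a-2\mathsf b,\mathsf a+2\mathsf b]$.

On the other hand, \eqref{eq:rog} shows that $(\Theta(\sqrt m\,z)-\theta_m)/m$ is bounded on a fixed disc. Along a further subsequence it converges to an analytic function $\Theta_\infty$, with $\Theta_\infty'(0)=\lim T_m/\sqrt m$ and $\Theta_\infty''(0)=\lim\kappa_m$. By Proposition~\ref{prop:phase}(ii), the limiting eigenvalue density near $0$ is $\Theta_\infty'/2\pi$. The arcsine law at $x$ gives $[-\xi,\xi]$ mass at most $C\xi/\sqrt x$. Dominated convergence therefore yields
\[
 \frac{T_m}{\sqrt m}\to\int_0^1\frac{2\,\dd x}{\sqrt{4\mathsf b^2-\mathsf a^2}},\qquad\frac{\tau_m}{\sqrt m}\to\int_0^1\frac{\dd x}{\mathsf b}=2+O(s).
\]
The sum in~\eqref{eq:ratio}, divided by $\sqrt m$, has the same limit as $T_m/\sqrt m$. The difference of the two integrals is
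\[
 \int_0^1\frac{\mathsf a^2}{8\mathsf b^3}\,\dd x+O(s^2)=\frac{\bar\gamma^2}{12}+O(s^2),
\]
which proves~\eqref{eq:ratio}. If $s=0$, then $\mathsf a=0$ and the limiting density is even. Hence $\kappa_m\to0$, and the last claim follows from~\eqref{eq:break}. \qed

\end{document}
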